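# Event-Coupled Noisy Oscillators: Slip-Mediated Coupling and the Breakdown of Effective Phase Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

When noisy oscillators interact only through events such as spikes, it has been proposed that their synchronization obeys the usual Fokker–Planck equation, with the phase diffusion replaced by the effective diffusion of the event count. We derive the population equation rigorously, for all-to-all coupled hyperbolic limit cycles in any dimension, in the joint limit of weak noise, weak coupling and many oscillators. The oscillators may miss a small event window. They may also undergo rare phase slips, which we model as threshold-triggered excursions that return to the cycle with a prescribed law of phase shift. The resulting equation contains jumps whose rate depends exponentially on the mean field. This is a second coupling, carried by the amplitude response and invisible to the phase response curve. Under nondegeneracy conditions we obtain sharp thresholds for the local stability of incoherence, on time intervals comparable to the slow time scale of the population. The effective diffusion gives the correct order of the threshold for sufficiently rare slips. It is wrong by an unbounded factor for more frequent slips, and for event windows without slips. Finally, we exhibit repulsively coupled Hopf oscillators with slips that independent noise synchronizes in an explicit range of noise strengths, which no choice of diffusion coefficient can reproduce.

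## 1 Introduction

### 1.1 Background: Phase Diffusion, Events, and the Onset of Synchrony

Phase reduction describes a large population of weakly coupled noisy oscillators by a density $\rho(\theta,t)$ on the circle,

$$\partial_t\rho=D\,\partial_\theta^2\rho-\gamma\,\partial_\theta\big[(H*\rho)\rho\big].\tag{1}$$

Here $\gamma$ is the coupling strength, $H$ is computed from the phase response curve (PRC), and $D=D_{\rm phase}$ is proportional to the input noise strength $D_{\rm in}$. Incoherence, $\rho\equiv1$, loses stability at a coupling proportional to $D$ (Strogatz and Mirollo, 1991).

Karamchandani, Graham and Riecke (2018) found that this prediction is far too small for mixed-mode neurons, which communicate only through spikes and in which noise causes subthreshold cycles to be skipped. They improved the agreement with simulations by replacing $D_{\rm phase}$ with

$$D_{\rm eff}=\lim_{t\to\infty}\frac{\operatorname{var}N_t}{2t},$$

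where $N_t$ counts the events of one uncoupled oscillator. We call this substitution the *effective-diffusion rule*.

Karamchandani (2024) then computed $D_{\rm eff}$ from a linearized Poincaré map, taking events to be crossings of a window on a section. He showed that it can be "unruly", first rising far above $D_{\rm phase}$ and then falling, and inferred a similar dependence on noise for the synchronization of the population. That work also suggests studying maps that are discontinuous across a separatrix.

The rule has not been derived. The question behind both papers is therefore open: which equation governs a population of such oscillators, and when does $D_{\rm eff}$ determine the onset of synchrony?

### 1.2 Going Beyond Effective Diffusion: Slip-Mediated Coupling

We answer this question for small event windows and for rare slips. Theorem 1 derives the population equation from the full network. Theorems 2 and 3 give its stability threshold, and Theorem 4 treats an example far from incoherence. Three conclusions follow.

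1. **Missed events alone do not desynchronize.** Without slips, and across the unruly range of a small window, the threshold is proportional to $D_{\rm in}/\mathcal E$, where $\mathcal E$ is the event probability. It increases with the noise, and the rule overestimates it by a factor of order $1/D_{\rm in}$.

2. **Slips are also a coupling.** Suppose that slips are triggered at a small distance $w$ from the cycle. A weak input changes their rate by a relative amount of order $\gamma w/D_{\rm in}$. This effect overtakes the PRC at a noise strength $D_*\asymp w^2/\log(1/w)$. Under the nondegeneracy conditions of Section 4, standard phase reduction gives the threshold below $D_*/2$, and the rule gives its order below $D_*$. Above $D_*$, while slips remain rare, the threshold is of order $D_{\rm in}/w$.

3. **The new coupling can oppose the old one.** Independent noise can then synchronize a population for which (1) predicts incoherence at every value of $D$.

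The closest rigorous result on phase reduction is that of Giacomin, Poquet and Shapira (2018), who treat one oscillator without events or slips. Random Poincaré maps are analyzed by Hitczenko and Medvedev (2013) and, for mixed-mode oscillations, by Berglund, Gentz and Kuehn (2015).

The exponential sensitivity of an escape rate to weak forcing is the logarithmic susceptibility of Smelyanskiy et al. (1997). Population models with postulated exponential rates appear in Gerstner (2000) and Wood et al. (2006). Independent noise is known to promote coherence by other mechanisms (Meng and Riecke, 2018; Nicolaou et al., 2020). Our contribution is to derive the slip rate and its dependence on the population from the network itself, and to determine the resulting threshold.

### 1.3 Organization of the Paper

Section 2 defines the network and Section 3 states its reduction. Section 4 determines the onset of synchrony, compares it with the effective-diffusion rule, and treats the Hopf example. Section 5 gives two extensions and Section 6 discusses limitations. The longer proofs are in the Supplementary Information (SI).

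## 2 Event-Coupled Oscillators with Phase Slips

### 2.1 The Network, Its Events, and Its Slips

Put $\sigma=\sqrt{2D_{\rm in}}$ and $\mathbb T=\mathbb R/\mathbb Z$. We consider $N$ oscillators in $\mathbb R^{d+1}$,

$$dy_i=\big[F(y_i)+\gamma I(t)B(y_i)\big]dt+\sigma G(y_i)\,dW_i,\qquad I(t)=\frac1N\sum_{i=1}^N\ \sum_{\text{events }t'\text{ of }i}A(t-t').\tag{2}$$

The $W_i$ are independent Brownian motions for a filtration $(\mathcal F_t)$ to which the network is adapted, and $\gamma\ge0$. The coefficients $F,B,G$ are smooth and bounded, with bounded derivatives. The pulse $A$ is smooth with compact support in $(0,\infty)$, and may include a delay.

The equation $\dot y=F(y)$ has an orbit $y_{\rm LC}$ of period 1 whose $d$ nontrivial Floquet multipliers lie strictly inside the unit circle. Its asymptotic phase $\Phi$ is smooth near the cycle and satisfies $\nabla\Phi\cdot F=1$ (Guckenheimer, 1975). We extend $\Phi$ measurably elsewhere. A subscript LC denotes evaluation on the cycle, and $Z=(\nabla\Phi)_{\rm LC}$ is the PRC.

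Fix disjoint small closed discs $S_1,\dots,S_J$. Each $S_j$ meets the cycle only at an interior point $y_{\rm LC}(\phi_j)$, transversally, and carries smooth coordinates $x=(x^1,\dots,x^d)$ that vanish there. For a mixed-mode cycle one may place a section at each large or small peak.

To discard rapid recrossings, fix a dead time $t_d>0$ shorter than the time between consecutive sections along the cycle. A *crossing* is the first hit of $\bigcup_jS_j$ at least $t_d$ after the previous crossing, the initial time, or a restart (defined below). A crossing of $S_j$ at $x$ can have two consequences.

- It is an **event** if $x\in\sigma E_j$. We allow $E_j=\mathbb R^d$ and $E_j=\emptyset$.
- It is a **slip** if $x^1>w_j$ and $j$ belongs to a fixed, possibly empty, set $\mathcal J$.

A slip at time $\tau$ suspends (2) for that oscillator until a *restart* at a stopping time $\tau'>\tau$. Outside these excursions the oscillator is *free*. Its phase in the rotating frame is $\theta_i(t)=\Phi(y_i(t))-t$ while it is free, and we hold $\theta_i$ constant on $[\tau,\tau')$. The population is described by

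$$\mu_t=\frac1N\sum_i\delta_{\theta_i(t)}.$$

### 2.2 Response Curves and Assumptions

Let $M(\phi,\phi')$ be the fundamental matrix of the linearization about the cycle. Floquet theory gives

$$M(\phi,\phi')=F_{\rm LC}(\phi)Z(\phi')^T+O(e^{-c(\phi-\phi')}),\qquad\phi\ge\phi'.\tag{3}$$

Let $\Pi_j:\mathbb R^{d+1}\to\mathbb R^d$ be the linear map that annihilates $F_{\rm LC}(\phi_j)$ and equals $Dx$ on the tangent space of $S_j$. Define

$$Y_j(r)=\Pi_jM(\phi_j,\phi_j-r),\qquad \Gamma_j(t)=\int_0^tY_j(r)\,(GG^T)_{\rm LC}(\phi_j-r)\,Y_j(r)^T\,dr .$$

The amplitude response $Y_j$ decays exponentially by (3). It plays the role of the isostable response curves of Wilson and Moehlis (2016). Put $s_j^2=\Gamma_j(\infty)_{11}$ and

$$D_{\rm phase}=\frac{\sigma^2}2\int_0^1|G_{\rm LC}^TZ|^2d\phi,\qquad \omega=\frac12\int_0^1\operatorname{tr}(G^T\nabla^2\Phi\,G)_{\rm LC}\,d\phi .$$

We consider a sequence of networks with $\sigma\to0$ and $N\to\infty$, with no relation between the two rates. The parameters $\gamma$ and $w_j$, the excursions and the initial states may vary along the sequence. Write $\ell=\lceil\log^2(1/\sigma)\rceil$. Constants $c,C>0$ are uniform along the sequence.

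**(A1)** Each $\Gamma_j(t_d)$ is positive definite, and $D_{\rm phase}>0$. Both hold if $G$ is invertible on the cycle. Each $E_j$ is a fixed Borel set whose boundary has measure zero.

**(A2)** For $j\in\mathcal J$, the numbers $u_j=w_j/(\sigma s_j)$ satisfy $c\le u_j^2/\log(1/\sigma)\le C$. Moreover $\gamma\le C\sigma/\sqrt{\log(1/\sigma)}$.

**(A3)** An excursion lasts at most $\ell$, emits at most $C$ events in any unit time interval, and ends within $C\sigma$ of the cycle. After a slip at $S_j$, the conditional law of the shift $\Delta=\theta_i(\tau')-\theta_i(\tau)$ given $\mathcal F_\tau$ is within a deterministic $o(1)$ of a fixed law $\nu_j$ on $\mathbb T$.

**(A4)** The initial states are deterministic, free and within $C\sigma$ of the cycle. There are no earlier events.

Distances between laws are measured by $\mathsf d(\mu,\mu')=\sup\{\langle\mu-\mu',f\rangle:\|f\|_{C^1}\le1\}$.

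Assumption (A3) leaves the dynamics during an excursion unspecified. It holds, for example, if the oscillator waits for a bounded random time and then re-enters the cycle at a fixed point. The scaling $\sigma E_j$ makes the windows comparable to the noise, which is where unruliness occurs.

## 3 The Population Equation

Let $Q$ be the standard Gaussian tail. The event probability, the slip probability and the susceptibility of the slip rate are

$$\mathcal E_j=\mathcal N(0,\Gamma_j(\infty))(E_j),\qquad p_j=Q(u_j),\qquad \chi_j=\frac{w_j}{\sigma^2s_j^2}.$$

By (A2), $\sigma^C\le p_j\le\sigma^c$ and $\gamma\chi_j$ is bounded. Put $p=\sum_{j\in\mathcal J}p_j$. The population evolves on the time scale $1/\eta$, where

$$\eta=\sigma^2+\gamma+p .$$

The mean output of an oscillator is the periodic function $P(\phi)=\sum_j\mathcal E_j\sum_{n\in\mathbb Z}A(\phi-\phi_j+n)$. Let $Y_j^B(r)$ be the first component of $Y_j(r)B_{\rm LC}(\phi_j-r)$. There are two smooth coupling functions,

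$$H(\theta)=\int_0^1(Z\cdot B_{\rm LC})(\phi)\,P(\phi-\theta)\,d\phi,\qquad K_j(\theta)=\int_0^\infty Y_j^B(r)\,P(\phi_j-r-\theta)\,dr .$$

The population equation is

$$\boxed{\ \partial_t\rho=D_{\rm phase}\,\partial_\theta^2\rho-\partial_\theta\big[(\sigma^2\omega+\gamma H*\rho)\rho\big]+\sum_{j\in\mathcal J}p_j\big(\nu_j*\Psi_j-\Psi_j\big),\qquad \Psi_j=e^{\gamma\chi_jK_j*\rho}\rho .\ }\tag{4}$$

**Theorem 1.** *Assume (A1)–(A4). Equation (4) has a unique weak solution for every initial probability measure $\rho_0$. If $\mathsf d(\mu_0,\rho_0)\to0$, then for every $T$*

$$\sup_{t\le T/\eta}\mathsf d(\mu_t,\rho_t)\longrightarrow0\quad\text{in probability.}$$

*If in addition $\rho_0$, $\sigma^2/\eta$, $\gamma/\eta$, $p_j/\eta$ and $\gamma\chi_j$ converge, then $\mu_{t/\eta}$ converges to the solution of the rescaled equation with the limiting data.*

The new term has a simple origin. The input displaces the mean of $x^1$ by $\gamma K_j*\rho$. This is much less than the spread $\sigma s_j$, so the event probability is unchanged in the limit. A slip, however, lies far in the tail, where the same displacement multiplies the probability by $e^{\gamma\chi_jK_j*\rho}$.

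The main difficulty in the proof (SI Sections S1–S3) is that slips are rare. The fluctuations of the input must remain small even after conditioning on a slip, although $1/N$ may be much larger than $p$. We therefore bound those fluctuations by a quantity that is independent of the recent noise of the slipping oscillator.

## 4 Main Results: The Onset of Synchrony

### 4.1 The Criterion for Instability

Write $\hat f(k)=\int e^{-2\pi ik\theta}f\,d\theta$ and $q_j=p_je^{\gamma\chi_j\hat K_j(0)}$. Linearizing (4) at $\rho\equiv1$ gives, for $k\neq0$,

$$\lambda_k=-4\pi^2k^2D_{\rm phase}-2\pi ik\big[\sigma^2\omega+\gamma\hat H(0)+\gamma\hat H(k)\big]-\sum_{j\in\mathcal J}q_j\big(1-\hat\nu_j(k)\big)\big(1+\gamma\chi_j\hat K_j(k)\big).\tag{5}$$

Let $\Lambda=\sup_{k\ne0}\operatorname{Re}\lambda_k$.

**Theorem 2.** *Assume (A1)–(A4).*

*(a) (Stability.) Suppose $\Lambda\le-c\eta$ along the sequence. There is $\delta_0>0$ such that every smooth density with $\|\rho_0-1\|_2\le\delta_0$ satisfies*
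$$\|\rho_t-1\|_2\le e^{-c\eta t/2}\|\rho_0-1\|_2\qquad\text{for all }t\ge0.$$

*(b) (Instability.) Suppose $\Lambda\ge c\eta$ along the sequence. There are $c_0>0$ and a bounded sequence of modes $k$ with the following property. For every small $\delta>0$, the solution from $\rho_0=1+\delta\cos2\pi k\theta$ has $|\hat\rho_t(k)|\ge c_0$ at some time $t\le C\log(1/\delta)/\eta$.*

By Theorem 1, a network started near these densities behaves in the same way on $[0,T/\eta]$, up to an error that vanishes in probability. The proof is in SI Section S4.

### 4.2 The Threshold

Suppose now that there is at most one slip section, and drop its index. Define

$$h_k=2\pi k\operatorname{Im}\hat H(k),\qquad b_k=1-\operatorname{Re}\hat\nu(k),\qquad m_k=-\operatorname{Re}\big[(1-\hat\nu(k))\hat K(k)\big].$$

Then

$$\operatorname{Re}\lambda_k=-4\pi^2k^2D_{\rm phase}+\gamma h_k-q\,(b_k-\gamma\chi m_k).\tag{6}$$

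Both $h_k$ and $m_k$ tend to zero as $|k|\to\infty$. If there are slips, we assume that

$$b_*=\inf_{k\ne0}b_k>0,\tag{7}$$

which holds whenever $\nu$ has an absolutely continuous component. If there are none, we set $p=q=0$.

We call $\gamma_{\rm crit}$ a *threshold* if $\gamma=\vartheta\gamma_{\rm crit}$ falls under Theorem 2(a) for every fixed $\vartheta\in(0,1)$, and under Theorem 2(b) for every fixed $\vartheta>1$.

**Theorem 3.** *Assume (A1)–(A4), at most one slip section, and (7) if there is one.*

*(a) If there are no slips or $p\chi\to0$, and some $h_k$ is positive, then a threshold is*
$$\gamma_{\rm crit}=\min_{k:\,h_k>0}\frac{4\pi^2k^2D_{\rm phase}+p\,b_k}{h_k}.$$

*(b) If $p\chi\to\infty$ and some $m_k$ is positive, then a threshold is*
$$\gamma_{\rm crit}=\frac{2s^2D_{\rm in}}{w}\,\min_{k:\,m_k>0}\frac{b_k}{m_k}.$$

*Proof.* In both cases $\gamma=\vartheta\gamma_{\rm crit}$ satisfies the bound in (A2).

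In case (a), $\gamma\asymp\sigma^2+p\asymp\eta$ and $\gamma\chi\to0$. Hence, uniformly in $k$,

$$\operatorname{Re}\lambda_k=\gamma h_k-(4\pi^2k^2D_{\rm phase}+pb_k)+o(\eta).$$

The bracket is at least $c\eta$ by (7). For $\vartheta<1$, $\gamma h_k$ is at most $\vartheta$ times the bracket for every $k$. For $\vartheta>1$, it equals $\vartheta$ times the bracket at a minimizing $k$. This proves (a).

In case (b), $\gamma\chi=\vartheta\min b_k/m_k$. Both $\gamma$ and $\sigma^2$ are $o(p)$, so $q\asymp p\sim\eta$. For $\vartheta<1$, (6) is at most $-q(1-\vartheta)b_*+o(\eta)$ for every $k$. For $\vartheta>1$, it equals $q(\vartheta-1)b_k+o(\eta)$ at a fixed minimizing $k$. ∎

The threshold in (b) involves neither the PRC nor the slip probability. Slips supply both the damping and the coupling, so their rate cancels. In the crossover $p\chi\asymp1$, stability is read directly from (6).

### 4.3 Comparison with the Effective-Diffusion Rule

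The rule predicts the threshold

$$\gamma_{\rm eff}=\min_{k:\,h_k>0}\frac{4\pi^2k^2D_{\rm eff}}{h_k}.$$

We assume here that some $h_k$ is positive. As in Karamchandani (2024), we evaluate $D_{\rm eff}$ on the reduced dynamics of one uncoupled oscillator.

**Event windows without slips.** Take a planar oscillator and one window, an interval of width $w$ with $0$ in its interior. Let $w\to0$ with $\sigma/w$ fixed. This is the setting of Karamchandani (2024), whose formula and lower bound give

$$2D_{\rm eff}\ge\mathcal E(1-\mathcal E)-O(w).$$

Thus $\gamma_{\rm eff}$ is of order one. On the other hand, each $h_k$ is proportional to $\mathcal E$, so Theorem 3(a) gives

$$\gamma_{\rm crit}=C_{\rm osc}\,\frac{D_{\rm in}}{\mathcal E},$$

where $C_{\rm osc}$ does not depend on the noise or the window. Since $\mathcal E$ decreases with $D_{\rm in}$, this threshold is strictly increasing. The unruly maximum has no counterpart in it, and $\gamma_{\rm eff}/\gamma_{\rm crit}\asymp1/D_{\rm in}$.

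**Slips.** Suppose that there is one event per cycle and that a slip advances the unwrapped phase by a bounded real amount $\tilde\Delta$, with $\tilde\Delta \bmod 1$ distributed as $\nu$. The reduced phase is a Brownian motion plus a compound Poisson process, so

$$D_{\rm eff}=D_{\rm phase}+\tfrac12p\,\mathbb E\tilde\Delta^2 .$$

In Theorem 3(a), the rule amounts to replacing $b_k=\mathbb E(1-\cos2\pi k\tilde\Delta)$ by its upper bound $2\pi^2k^2\mathbb E\tilde\Delta^2$. It has the correct order there, and is accurate if slips are small relative to the wavelength of the critical mode. In Theorem 3(b), it is too large by a factor of order $p\chi\to\infty$.

To locate these regimes, let $w\to0$ and put

$$D_{\rm in}=\zeta D_*,\qquad D_*=\frac{w^2}{4s^2\log(1/w)},\tag{8}$$

with $\zeta>0$ fixed. Then

$$p=w^{1/\zeta+o(1)},\qquad \sigma^2=w^{2+o(1)},\qquad \chi=\frac{2\log(1/w)}{\zeta w}.$$

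Table 1 follows from Theorem 3.

| Noise strength | Damping | Coupling | $\gamma_{\rm crit}$ | $\gamma_{\rm eff}$ |
|---|---|---|---|---|
| $\zeta<1/2$ | diffusion | PRC | $\asymp D_{\rm in}$ | $\sim\gamma_{\rm crit}$ |
| $1/2<\zeta<1$ | slips | PRC | $\asymp p$ | $\asymp\gamma_{\rm crit}$ |
| $\zeta>1$ | slips | slip rate | $\asymp D_{\rm in}/w$ | $\asymp p\gg\gamma_{\rm crit}$ |

**Table 1.** The three regimes, assuming (7) and that some $h_k$ and some $m_k$ are positive.

At the level of orders of magnitude, the rule therefore doubles the range of noise strengths in which (1) gives the threshold.

### 4.4 Example: Hopf Normal Form

Take the planar oscillator

$$\dot{\mathsf r}=\tfrac\kappa2\,\mathsf r(1-\mathsf r^2),\qquad\dot\phi=1,$$

where $\mathsf r=|y|$ and $2\pi\phi$ is the polar angle, cut off far from the cycle. Let $G$ be the identity and $B=(1,0)^T$. Use one radial section, with $x=\mathsf r-1$, at the phase $\phi_1$ given by $4\pi\phi_1=\arg(\kappa+4\pi i)$.

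Every crossing is an event. If $x>w$, the oscillator waits for one time unit and restarts at an independent, uniformly random point of the cycle. Choose $A(t)=[1-\cos2\pi(t+\phi_1)]A_0(t)$, where $A_0\ge0$ is a smooth bump in $(0,\infty)$ whose integer translates sum to 1. Then $P(\phi)=1-\cos2\pi\phi$.

Here $Z\cdot B_{\rm LC}=-\sin(2\pi\phi)/2\pi$ and $Y^B(r)=e^{-\kappa r}\cos2\pi(\phi_1-r)$. Integration gives, for a constant $K_0$,

$$H(\theta)=\frac{\sin2\pi\theta}{4\pi},\qquad K(\theta)=K_0-K_1\cos2\pi\theta,\qquad K_1=\frac1{2\kappa}+\frac1{2\sqrt{\kappa^2+16\pi^2}} .$$

The PRC coupling is repulsive: $h_{\pm1}=-1/4$, and all other $h_k$ vanish. Equation (1) thus predicts stable incoherence for every $D>0$ and $\gamma\ge0$.

For $a>2$, let $R_*(a)$ be the unique positive solution of $R=I_1(aR)/I_0(aR)$, where $I_0,I_1$ are modified Bessel functions. For $0<a\le2$ the only nonnegative solution is $0$ (see Bertini, Giacomin and Pakdaman, 2010).

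**Theorem 4.** *In this example let $w\to0$ and $N\to\infty$, with $D_{\rm in}$ given by (8), $\zeta\ne1$, and*

$$\gamma=\frac{\gamma_0w}{2\log(1/w)},\qquad\gamma_0>2/K_1 .$$

*Assume (A4), and let $\mu_0$ converge to $1+\delta\cos2\pi\theta$, where $\delta>0$ is sufficiently small, depending on $\zeta$. Then the order parameter $|\hat\mu_{T/\eta}(1)|$ converges in probability to a number $R(T)$, and*

$$\lim_{T\to\infty}R(T)=\begin{cases}0,&\zeta<1,\\ R_*(\gamma_0K_1/\zeta)>0,&1<\zeta<\gamma_0K_1/2,\\ 0,&\zeta\ge\gamma_0K_1/2.\end{cases}$$

At fixed coupling, increasing the noise switches synchrony on discontinuously and then removes it continuously. The noise is independent across oscillators, and each slip erases the phase completely. Synchrony arises because oscillators that are out of step with the population slip more often than the others. The proof is in SI Section S5.

## 5 Extensions

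### 5.1 Slips Triggered by a Voltage Threshold

Suppose that a smooth observable $V$ has a nondegenerate local maximum along the cycle at $\phi_j$, as at a subthreshold voltage peak. Let a slip occur when $V$ exceeds this peak value by $w_j$ near $y_{\rm LC}(\phi_j)$, outside the dead time that follows a start or restart.

In the notation of Lemma S1, the maximum of $V(\tilde y)$ during a passage at time $t$ is attained within $O(\sigma^{1/2}L)$ of $t$. On that interval $\xi$ varies by $O(\sigma^{5/4}L)$. The maximum therefore equals

$$V_{\rm LC}(\phi_j)+(\nabla V)_{\rm LC}(\phi_j)\cdot\xi(t)+O(\sigma^{6/5}).$$

Since $\nabla V\cdot F=0$ at the peak, $\nabla V^T$ can serve as the first row of $\Pi_j$. The later steps need only that the errors in the passage time and in $x/\sigma$ are bounded by positive powers of $\sigma$. Theorems 1–3 thus hold for this trigger as well, under (A1)–(A4).

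### 5.2 Slips of Fixed Size

Theorems 1 and 2 do not require (7). If every slip has size $1/n$, then $1-\hat\nu(k)=0$ whenever $n$ divides $k$, and the slip term in (5) vanishes for these modes. When $p\asymp\sigma^2$, the instability to $n$ equally spaced clusters therefore occurs at its standard value of $\gamma$, however large the constant ratio $D_{\rm eff}/D_{\rm phase}$.

## 6 Discussion

The variance of the event count combines effects that act differently on a population. Missed events weaken the mean field and leave the phases unchanged. Slips move the phases and damp each mode through the Fourier transform of their law. Their rate also responds to the input. That response depends on the coupling direction $B$, so no statistic of an uncoupled oscillator can determine it.

Our results have several limits. We assume (A3) and do not derive it for a conductance-based neuron, so we make no quantitative claim about the simulations of Karamchandani et al. (2018). Slip probabilities must vanish as a power of $\sigma$, although event probabilities are unrestricted. The network is controlled for times $T/\eta$ with $T$ arbitrary but fixed. Outside the example, the stability statements are local and do not exclude bistability.

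# Supplementary Information

## S1 Linearized Crossings and A Priori Bounds

Fix $T$ and put $L=\lceil\sigma^{-\beta}\rceil$, where $\beta\in(0,1/100)$ is chosen in Section S2. An event is *negligible* if its probability is $O(\sigma^n)$ for every $n$. All estimates are uniform in the oscillator and in time up to $T/\eta+3L=O(\sigma^{-2})$. If $\mathcal J$ is empty, the statements about slips are void.

The dead time and (A3) imply that $|I|\le C$. We use two standard tail estimates, valid for bounded $a$:

$$Q(u_j-a/u_j)=p_je^{a}(1+o(1)),\qquad Q(u_j-a)\le p_j\,\sigma^{-o(1)}.\tag{S1}$$

Let $\tau$ be a stopping time at which oscillator $i$ is free and within $\sigma\ell^2$ of the cycle. Put $\alpha=\theta_i(\tau)$. Let $\tilde y$ solve (2) from $y_i(\tau)$, with the actual input $I$ and noise $W_i$, but ignoring slips. It equals $y_i$ until the next slip. A *passage* is a pair $(t,j)$ with $\alpha+t=\phi_j \bmod 1$.

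Let $\xi$ solve

$$d\xi=(DF)_{\rm LC}\,\xi\,dt+\gamma IB_{\rm LC}\,dt+\sigma G_{\rm LC}\,dW_i,\qquad \xi(\tau)=y_i(\tau)-y_{\rm LC}(\alpha+\tau),$$

with coefficients evaluated at phase $\alpha+t$. Smoothness of $\Phi$ bounds $|\xi(\tau)|$ by $C$ times the initial distance to the cycle.

**Lemma S1.** *Conditionally on $\mathcal F_\tau$, the following hold on $[\tau,\tau+3L]$ outside a negligible event.*

*(a) $|\tilde y(t)-y_{\rm LC}(\alpha+t)|\le\sigma L^2$. The distance from $\tilde y(t)$ to the cycle is at most $\sigma\ell^2$ for $t\ge\tau+\ell$, and for all $t$ if $|\xi(\tau)|\le C\sigma$.*

*(b) Every crossing of $\tilde y$ occurs within $\sigma^{1/2}$ of a passage. Each passage gives at most one crossing, and exactly one if $\tau+2\le t\le\tau+3L-1$.*

*(c) The crossing belonging to a passage $(t,j)$ with $t\ge\tau+t_d/2$ has coordinate $x=\Pi_j\xi(t)+O(\sigma^{4/3})$, where*

$$\Pi_j\xi(t)=Y_j(t-\tau)\xi(\tau)+\int_\tau^tY_j(t-r)\big[\gamma B_{\rm LC}(\alpha+r)I(r)\,dr+\sigma G_{\rm LC}(\alpha+r)\,dW_i(r)\big].$$

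*Proof.* Let $h$ be adapted with $|h|\le1$, and let $t_n=\tau+n$. By the exponential martingale inequality, outside a negligible event,

$$\sup_{t_n\le t\le t_n+1}\Big|\int_{t_n}^tM(\alpha+t_n,\alpha+r)\,h\,dW_i\Big|\le\ell\qquad\text{for all }n\le3L.\tag{S2}$$

By (3), the integral $\int_\tau^tM(\alpha+t,\alpha+r)h\,dW_i$ is then a multiple of $F_{\rm LC}(\alpha+t)$ of size $O(L\ell)$, plus $O(\ell)$. Hence

$$\xi(t)=a(t)F_{\rm LC}(\alpha+t)+O\big(|\xi(\tau)|e^{-c(t-\tau)}+\sigma\ell\big),\qquad a(t)=O(\sigma L\ell).\tag{S3}$$

Put $e(t)=\tilde y(t)-y_{\rm LC}(\alpha+t)$, and stop when $|e|$ reaches $\sigma L^2$. Duhamel's formula and the same bound on stochastic integrals give

$$e-\xi=\int M\,O(|e|^2+\gamma|e|)\,dr+\sigma\int M\,[G(\tilde y)-G_{\rm LC}]\,dW_i=O(\sigma^2L^5).$$

Thus $|e|=O(\sigma L\ell)$, and the stopping level is not reached. Comparing $\tilde y(t)$ with $y_{\rm LC}(\alpha+t+a(t))$ in (S3) proves (a).

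By transversality, hits occur only within $C\sigma L^2$ of passages. The intermediate value theorem gives a hit near each passage in the stated range. These clusters of hits are shorter than $t_d$ and separated by more than $t_d$. This proves (b).

Outside a further negligible event, $\xi$ varies by at most $\sigma^{3/2}L^2$ within time $C\sigma L^2$ of each passage. At the crossing time $t'$ we therefore have

$$\tilde y(t')-y_{\rm LC}(\phi_j)=(t'-t)F_{\rm LC}(\phi_j)+\xi(t)+O(\sigma^{4/3}).$$

On $S_j$, the coordinate $x$ differs from $\Pi_j(y-y_{\rm LC}(\phi_j))$ by a quadratic term. Applying $\Pi_j$ proves (c). ∎

**Lemma S2.** *(a) Outside a negligible event, oscillator $i$ is within $\sigma\ell^2$ of the cycle whenever it is free.*

*(b) After time $0$ or a restart, the conditional probability of a slip within time $n$ is at most $np\,\sigma^{-o(1)}$, for $1\le n\le2L$.*

*(c) The expected number of slips of oscillator $i$ in a unit time interval is at most $p\,\sigma^{-o(1)}$.*

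*Proof.* For (a), apply Lemma S1(a) at time $0$, at each restart, and at subsequent intervals of length $L$. There are $O(\sigma^{-2})$ applications.

In Lemma S1(c), the initial term is $O(\sigma)$ if $|\xi(\tau)|\le C\sigma$ or $t-\tau\ge\ell$. The input term is always $O(\sigma)$. The first component of the noise term is conditionally centered Gaussian, with variance at most $\sigma^2s_j^2$. In either case a slip at that passage has probability at most $Q(u_j-C)$, up to a negligible term. Now (S1) gives (b).

A slip in $[n,n+1]$ is either the first slip of an oscillator that was free at time $n-\ell-1$, or the first slip after one of the $O(\ell)$ starts and restarts in $[n-\ell-1,n+1]$. Apply the preceding bound to the first case and (b) to the second. The number of slips in a unit interval is bounded, and powers of $\ell$ are $\sigma^{-o(1)}$. This proves (c). ∎

## S2 The Input and the Slip Probability on One Block

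Consider a block $[t_0,t_0+L)$ with $t_0\in L\mathbb Z_{\ge0}$. Write $\mathbb P_0,\mathbb E_0$ for conditioning on $\mathcal F_{t_0}$, and put $\mu=\mu_{t_0}$ and $\alpha_i=\theta_i(t_0)$.

Call $i$ *settled* if it is free and within $\sigma\ell^2$ of the cycle at time $t_0$. By Lemma S2 and (A3), this has probability $1-o(1)$. For a settled oscillator apply Lemma S1 at $t_0$, and say that it *fails* if the exceptional event occurs. Let $N_{\rm f}$ be the number that fail. Then $\mathbb EN_{\rm f}/N=O(\sigma^n)$ for every $n$.

For each passage $(t,j)$ in $[t_0+\ell,t_0+L]$ define

$$g_{i,t}=\int_{t-\ell}^tY_j(t-r)G_{\rm LC}(\alpha_i+r)\,dW_i(r).$$

Under $\mathbb P_0$ these variables are jointly Gaussian and independent across oscillators. Their covariance matrices are $\Gamma_j(\ell)=\Gamma_j(\infty)+O(e^{-c\ell})$, and this correction does not affect (S1). By Lemma S1(c), (S2) and the decay of $Y_j$, an oscillator that does not fail has

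$$\frac x\sigma=g_{i,t}+\frac\gamma\sigma\int_0^\ell Y_j(r)B_{\rm LC}(\phi_j-r)\,I(t-r)\,dr+O(\sigma^{1/3}).\tag{S4}$$

Call the passage *risky* if $j\in\mathcal J$ and $g^1_{i,t}/s_j>u_j-C_1/u_j$. Since $\gamma/\sigma\le C/u_j$, we can fix $C_1$ so that $x^1>w_j$ in (S4) implies that the passage is risky. By (S1),

$$\mathbb P_0(\text{a given passage is risky})\le Cp.\tag{S5}$$

Take two distinct passages of one oscillator. The last $t_d$ time units of the later integral are independent of the earlier integral, and have variance bounded below by (A1). The correlation of the two first components is therefore at most some $r_0<1$. With $u=\min_{j\in\mathcal J}u_j$, the Gaussian tail bound for the sum of the standardized components gives

$$\mathbb P_0(\text{both are risky})\le\exp\Big(-\frac{(u-1)^2}{1+r_0}\Big)\le p^{1+c_1}\tag{S6}$$

for some $c_1>0$. Since $\eta\le\sigma^c$, we can now fix $\beta$ so small that

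$$L^2\eta\to0,\qquad Lp^{c_1}\to0.$$

In particular, $Lp\,\sigma^{-o(1)}\to0$ and $\ell\sigma^{-o(1)}=o(L)$.

Define the mean input and the information available away from oscillator $i$ by

$$\bar I(r)=\int P(r+\theta)\,\mu(d\theta),\qquad \mathcal G_i=\mathcal F_{t_0+\ell+1}\vee\sigma(W_{i'}:i'\ne i).$$

**Lemma S3.** *For each $i$ and each $r\in[t_0+2\ell,t_0+L-1]$ there is a $\mathcal G_i$-measurable $U_i(r)\ge0$, with $\mathbb EU_i(r)=o(1)$ uniformly, such that*

$$|I(r)-\bar I(r)|\le U_i(r)+CN_{\rm f}/N .$$

*Proof.* For a settled $i'\ne i$ put

$$O_{i'}(r)=\sum_{(t,j)}1_{E_j}(g_{i',t})\,A(r-t),$$

where the sum runs over its passages. Under $\mathbb P_0$ these variables are bounded and independent, with means $P(r+\alpha_{i'})+o(1)$.

Call $i'\neq i$ *bad* if one of the following holds:

- it is not settled;
- it slips in $[t_0,t_0+\ell+1]$;
- it has a risky passage in the block;
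- at one of the $O(1)$ passages $(t,j)$ with $r-t$ within distance 1 of the support of $A$, the point $g_{i',t}$ lies within $C(\gamma/\sigma+\sigma^{1/3})$ of $\partial E_j$.

These conditions are $\mathcal G_i$-measurable. Each has probability $o(1)$, by Lemma S2, (S5) and (A1).

An oscillator that is not bad and does not fail has no slip in $[t_0,t_0+L-1]$. By (S4) and Lemma S1(b), its actual output at time $r$ is $O_{i'}(r)+O(\sigma^{1/2})$. Every oscillator has bounded output. We may therefore take

$$U_i(r)=o(1)+\frac CN\big(1+\#\{\text{bad }i'\}\big)+\frac1N\Big|\sum_{i'\ne i\text{ settled}}\big(O_{i'}-\mathbb E_0O_{i'}\big)\Big|,$$

with a deterministic $o(1)$. The last term has expectation $O(N^{-1/2})$. ∎

Call $[t_0+3\ell,t_0+L-2\ell]$ the *core* of the block. For a settled $i$ and a core passage $(t,j)$ with $j\in\mathcal J$, let $\mathcal S_{i,t}$ be the event that the corresponding crossing of $\tilde y$ has $x^1>w_j$.

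**Lemma S4.** *Uniformly over core passages,*

$$\mathbb P_0(\mathcal S_{i,t})=p_j\,e^{\gamma\chi_j(K_j*\mu)(\alpha_i)}+\text{error},\qquad \mathbb E|\text{error}|=o(p).$$

*Proof.* Since $t=\phi_j-\alpha_i \bmod 1$, we have $\int_0^\infty Y^B_j(r)\bar I(t-r)\,dr=(K_j*\mu)(\alpha_i)$. Consider the event

$$\mathcal I=\{\sigma g^1_{i,t}+\gamma(K_j*\mu)(\alpha_i)>w_j\}.$$

By (S1), its conditional probability is the stated main term times $1+o(1)$. It remains to show that $\mathbb P(\mathcal I\,\triangle\,\mathcal S_{i,t})=o(p)$.

After enlarging $C_1$, both events imply that the passage is risky, unless $i$ fails. Put

$$V=\int_0^\ell|Y^B_j(r)|\,U_i(t-r)\,dr,$$

so that $\mathbb EV=o(1)$. On the symmetric difference, unless $i$ fails, (S4) and Lemma S3 give

$$\big|\sigma g^1_{i,t}+\gamma(K_j*\mu)(\alpha_i)-w_j\big|\le\gamma\,(V+CN_{\rm f}/N)+C\sigma^{4/3}.\tag{S7}$$

Fix a small $\delta>0$. The event $N_{\rm f}/N>\delta$ is negligible by Markov's inequality.

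The variable $g_{i,t}$ uses only increments of $W_i$ after $t_0+2\ell$. Under $\mathbb P_0$ it is therefore independent of $\mathcal G_i$, and hence of $V$. Consequently

$$\mathbb P(\text{the passage is risky and }V>\delta)\le Cp\,\mathbb P(V>\delta)=o(p).$$

In the remaining case, (S7) confines $g^1_{i,t}/s_j$ to an $\mathcal F_{t_0}$-measurable interval of length at most $C\delta/u_j$, lying within $C/u_j$ of $u_j$. By (S1), this has probability at most $C\delta p+o(p)$. Let $\delta\to0$. ∎

## S3 Convergence to the Population Equation

For smooth $f$ put $J_jf(\theta)=\int[f(\theta+\Delta)-f(\theta)]\,\nu_j(d\Delta)$ and

$$\mathcal L_\mu f=D_{\rm phase}f''+(\sigma^2\omega+\gamma H*\mu)f'+\sum_{j\in\mathcal J}p_je^{\gamma\chi_jK_j*\mu}J_jf .$$

The weak form of (4) is $\frac d{dt}\langle\rho_t,f\rangle=\langle\rho_t,\mathcal L_{\rho_t}f\rangle$.

### S3.1 Well-Posedness

Along a given continuous path $\mu_t$, the operator $\mathcal L_{\mu_t}$ has a constant nonnegative diffusion coefficient, a drift that is smooth in $\theta$, and a jump part that is bounded on every $C^n$. Solve the differential part by its stochastic flow, and add the jump part by Duhamel's formula. This shows that the linear forward and backward equations preserve smoothness, and that the backward equation increases the $C^1$ norm by at most $e^{C\eta t}$. Also,

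$$\|(\mathcal L_\mu-\mathcal L_{\mu'})f\|_\infty\le C\eta\,\mathsf d(\mu,\mu')\,\|f\|_{C^1}.$$

Let $\rho,\rho'$ solve the linear forward equations along $\mu,\mu'$, with the same initial law. Testing against a backward solution gives

$$\mathsf d(\rho_t,\rho'_t)\le C\eta\,e^{C\eta t}\int_0^t\mathsf d(\mu_r,\mu'_r)\,dr .$$

Picard iteration and Gronwall's inequality give existence and uniqueness for (4). Smooth initial densities stay smooth. The argument also applies when some of the rescaled coefficients vanish.

### S3.2 The Continuous Part

By Lemma S2(a), we may stop an oscillator when it is free and farther than $\sigma\ell^2$ from the cycle. The expected fraction affected tends to zero. While it is free, Itô's formula gives

$$df(\theta_i)=\Big[\gamma If'\,\nabla\Phi\cdot B+\tfrac{\sigma^2}2\big(f'\operatorname{tr}(G^T\nabla^2\Phi\,G)+f''|G^T\nabla\Phi|^2\big)\Big]dt+\sigma f'\,\nabla\Phi^TG\,dW_i .$$

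The martingales of different oscillators are orthogonal. Their average has variance at most $C\sigma^2T/(\eta N)\to0$, so it vanishes uniformly in time by Doob's inequality.

With probability $1-o(1)$, oscillator $i$ is settled and neither fails nor slips in a given block. On that event,

$$\theta_i(r)=\alpha_i+o(1),\qquad y_i(r)=y_{\rm LC}(\alpha_i+r)+o(1)$$

throughout the block. Lemma S3 replaces $I$ by the periodic function $\bar I$, except on a set of times of length $O(\ell)$. Since $L$ is an integer, the integral of the drift over the block is

$$L\big[D_{\rm phase}f''+(\sigma^2\omega+\gamma H*\mu)f'\big](\alpha_i)+o_{L^1}(\eta L).\tag{S8}$$

The complementary event is included in the error, because the drift is always $O(\eta)$.

### S3.3 The Slips

*Retain* a slip if it is the first slip of a settled oscillator in its block and occurs in the core. Its excursion then ends within the block. Let $X_i$ be the resulting jump of $f(\theta_i)$, or zero if there is no retained slip.

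Apart from a negligible event, every other slip lies outside the core or follows another slip within time $2L$. By Lemma S2, the expected number of these per oscillator and block is at most

$$C\ell p\,\sigma^{-o(1)}+(Lp\,\sigma^{-o(1)})^2=o(Lp).$$

There are $O(1/(\eta L))$ blocks, so their total contribution vanishes in $L^1$.

For a settled oscillator, a retained slip at a passage $(t,j)$ corresponds to the event $\mathcal S_{i,t}$. The correspondence can break only through failure, a slip before the core, two risky passages, or a risky passage at an endpoint of the core. By Lemma S2, (S5) and (S6), the expected number of discrepancies is at most

$$C\ell p\,\sigma^{-o(1)}+CL^2p^{1+c_1}+Cp=o(Lp).$$

At a retained slip, (A3) and Lemma S1(a) show that the conditional mean of the jump is $J_jf(\alpha_i)+o(1)$. There are $L-O(\ell)$ core passages through each section. Lemma S4 therefore gives

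$$\mathbb E_0X_i=L\sum_{j\in\mathcal J}p_j\,e^{\gamma\chi_j(K_j*\mu)(\alpha_i)}J_jf(\alpha_i)+o_{L^1}(\eta L).\tag{S9}$$

Unsettled oscillators are again included in the error.

A nonzero $X_i$ requires failure or a risky passage. Risky passages of different oscillators are independent under $\mathbb P_0$, so for every $n$

$$\mathbb E\Big(\frac1N\sum_i|X_i|\Big)^2\le C\Big(\frac{Lp}N+L^2p^2\Big)+O(\sigma^n).$$

The sum of these bounds over all blocks is $O(1/N+Lp)+o(1)\to0$. This has two consequences. First, the martingale with block increments $N^{-1}\sum_i(X_i-\mathbb E_0X_i)$ vanishes uniformly, by Doob's inequality. Second, the maximum over blocks of $N^{-1}\sum_i|X_i|$ tends to zero in probability.

### S3.4 Proof of Theorem 1

The preceding estimates show that the largest oscillation of $\langle\mu_t,f\rangle$ within a block tends to zero in probability. This holds for every smooth $f$, so it also holds in the metric $\mathsf d$. Summing (S8) and (S9) over oscillators and blocks now gives

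$$\sup_{t\le T/\eta}\Big|\langle\mu_t,f\rangle-\langle\mu_0,f\rangle-\int_0^t\langle\mu_r,\mathcal L_{\mu_r}f\rangle\,dr\Big|\to0\tag{S10}$$

in probability.

Every subsequence has a further subsequence along which $\rho_0$, $\sigma^2/\eta$, $\gamma/\eta$, $p_j/\eta$ and $\gamma\chi_j$ converge. The space of probability measures on $\mathbb T$ is compact, and $\mathcal L_\mu f=O(\eta)$. By (S10), the processes $\mu_{t/\eta}$ are therefore tight, and all their limits are continuous weak solutions of the limiting equation. The same holds for the deterministic paths $\rho_{t/\eta}$. By uniqueness, both converge to the same solution. This proves Theorem 1. ∎

## S4 Nonlinear Stability and Instability

We prove Theorem 2. Put $v=\rho-1$, which has mean zero, and $\psi_j=\gamma\chi_jK_j*v$. Equation (4) becomes $\partial_tv=\mathcal Av+\mathcal R_1+\mathcal R_2$, where $\mathcal A$ is the Fourier multiplier (5) and

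$$\mathcal R_1=-\gamma\,\partial_\theta[(H*v)v],\qquad \mathcal R_2=\sum_{j\in\mathcal J}q_j\,(\nu_j*{}-\mathrm{id})\big[e^{\psi_j}-1-\psi_j+(e^{\psi_j}-1)v\big].$$

Since $\|v\|_1\le2$, we have $\|\psi_j\|_\infty\le C\min(1,\|v\|_2)$. Hence $\|\mathcal R_2\|_2\le C\eta\|v\|_2^2$. Integration by parts gives

$$|\langle\mathcal R_1,v\rangle|=\frac\gamma2\Big|\int(H'*v)\,v^2\Big|\le C\eta\|v\|_2^3 .$$

It follows that

$$\frac d{dt}\|v\|_2\le\Lambda\|v\|_2+C\eta\|v\|_2^2,\qquad \Big|\frac d{dt}\hat v(k)-\lambda_k\hat v(k)\Big|\le C|k|\,\eta\|v\|_2^2 .\tag{S11}$$

The first inequality proves part (a).

For part (b) we use the bootstrap of Guo and Strauss (1995). The coefficients of $H$ and $K_j$ decay rapidly, and $\operatorname{Re}(1-\hat\nu_j(k))\ge0$. Therefore $\Lambda\ge c\eta$ is attained at a mode $k$ that stays bounded along the sequence. Start from $v=\delta\cos2\pi k\theta$.

As long as $\|v\|_2\le2\delta e^{\Lambda t}$, the first inequality in (S11) gives

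$$\|v\|_2\le\delta e^{\Lambda t}\exp(C\delta e^{\Lambda t}).$$

The bound thus persists until the time at which $\delta e^{\Lambda t}=c_2$, for a small constant $c_2$. At that time, the second inequality and Duhamel's formula give

$$\Big|\hat v(k)-\tfrac\delta2e^{\lambda_kt}\Big|\le C\eta\int_0^te^{\Lambda(t-r)}\delta^2e^{2\Lambda r}\,dr\le Cc_2^2 .$$

For $c_2$ small enough, $|\hat v(k)|\ge c_2/4$. The time in question is at most $C\log(1/\delta)/\eta$. ∎

## S5 The Hopf Example

We prove Theorem 4. Assumptions (A1)–(A3) hold, $\nu$ is uniform, and $\gamma\chi=\gamma_0/\zeta$. By Theorem 1, it suffices to analyze the limiting equation in the slow time $\eta t$, which we again call $t$. Write $z_k=\hat\rho(k)$ and $R=|z_1|$.

**The case $\zeta<1$.** Here $\eta\sim\gamma$, and the limit is $\partial_t\rho=-\partial_\theta[(H*\rho)\rho]$. In Fourier variables,

$$\dot z_k=-\frac k4\,(z_1z_{k-1}-\bar z_1z_{k+1}),\qquad z_0=1.$$

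A telescoping sum, of the kind used by Constantin and Vukadinovic (2005), gives

$$\frac d{dt}\sum_{k\ge1}\frac{|z_k|^2}k=-\frac12R^2 .$$

Thus $\int_0^\infty R^2\,dt<\infty$. Since $\dot z_1$ is bounded, $R\to0$.

**The case $\zeta>1$.** Here $\eta\sim p$. Put $a=\gamma_0K_1/\zeta$. Up to a constant change of time, the limit is

$$\partial_t\rho=\bar\Psi-\Psi,\qquad \Psi=\rho\,e^{-a\operatorname{Re}(z_1e^{2\pi i\theta})},\qquad\bar\Psi=\int\Psi\,d\theta .$$

Both $\Psi/\rho$ and $\bar\Psi$ lie in $[e^{-a},e^a]$, so $\rho$ stays between two positive constants. The free energy

$$\mathfrak F=\int\rho\log\rho\,d\theta-\frac a2R^2$$

is bounded below and satisfies

$$\dot{\mathfrak F}=-\int(\Psi-\bar\Psi)(\log\Psi-\log\bar\Psi)\,d\theta\le-c\|\Psi-\bar\Psi\|_2^2 .$$

The time derivative of $\Psi$ is bounded, so $\|\Psi-\bar\Psi\|_2\to0$. Therefore

$$\rho-\bar\Psi\,e^{a\operatorname{Re}(z_1e^{2\pi i\theta})}\to0\quad\text{in }L^2 .$$

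Taking the zeroth and first Fourier coefficients gives

$$R-\frac{I_1(aR)}{I_0(aR)}\to0 .$$

If $a\le2$, the only nonnegative root is $0$, so $R\to0$. If $a>2$, then for small $\delta$

$$\mathfrak F(\rho_0)=\frac{(2-a)\delta^2}8+O(\delta^3)<0 .$$

Since $\mathfrak F$ is nonincreasing and $\int\rho\log\rho\ge0$, we have $R^2\ge-2\mathfrak F(\rho_0)/a>0$ for all time. Hence $R\to R_*(a)$. The condition $a>2$ is exactly $\zeta<\gamma_0K_1/2$. ∎
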